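# Sinkhorn barycenters are debiased beyond Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic regularization changes the spread of a Wasserstein barycenter. For Gaussian inputs, it is known that the Lebesgue reference measure blurs the barycenter, that the product reference measure shrinks it, and that the Sinkhorn divergence corrects both effects. We prove this trichotomy, as the regularization $\varepsilon$ tends to zero, for all inputs on $\mathbb R^d$ with finite second moment and finite entropy. The three variance biases are $+d\varepsilon/2$, $-d\varepsilon/2$ and $0$, up to $o(\varepsilon)$. On the line we also identify the first-order bias of every smooth statistic. Under a regularity assumption, the bias of the Sinkhorn barycenter is $O(\varepsilon^2)$ in every dimension, and we compute its exact coefficient for the variance. These results hold although the Sinkhorn barycenter of smooth densities can be singular for every $\varepsilon$.

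## 1. Introduction

Optimal transport (OT) averages probability measures by moving their mass. Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment. Fix $\alpha_1,\dots,\alpha_K\in\mathcal P_2$ and positive weights $w_k$ with sum 1. A barycenter for a divergence $F$ is a solution of

$$\min_{\alpha\in\mathcal P_2}\ \sum_k w_kF(\alpha,\alpha_k).\tag{1}$$

The choice $F=W_2^2$ gives a Wasserstein barycenter $\alpha_W$ (Agueh & Carlier, 2011). In computations, $W_2^2$ is usually replaced by

$$\mathrm{OT}^\otimes_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi|\alpha\otimes\beta),\tag{2}$$

or by one of two variants. With $H$ the differential entropy, these are the cost with Lebesgue reference and the Sinkhorn divergence:

$$\mathrm{OT}^{\mathcal L}_\varepsilon(\alpha,\beta)=\mathrm{OT}^\otimes_\varepsilon(\alpha,\beta)-\varepsilon H(\alpha)-\varepsilon H(\beta),$$

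$$S_\varepsilon(\alpha,\beta)=\mathrm{OT}^\otimes_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}^\otimes_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}^\otimes_\varepsilon(\beta,\beta).$$

We write $\alpha_\otimes,\alpha_{\mathcal L},\alpha_S$ for the corresponding barycenters and set $\tau=\varepsilon/2$.

Janati et al. (2020a) computed all three for univariate Gaussians. If the inputs have a common variance $\sigma^2>\tau$, the three variances are $\sigma^2-\tau$, $\sigma^2+\tau$ and $\sigma^2$. For general variances $\sigma_k^2$, their debiasing theorem says that $\alpha_S$ is Gaussian, with a variance $v$ solving

$$\sum_kw_k\sqrt{\tau^2+4\sigma_k^2v}=\sqrt{\tau^2+4v^2}.\tag{3}$$

Gaussian formulas were then obtained on $\mathbb R^d$ (Janati et al., 2020b; Mallasto et al., 2022; del Barrio & Loubes, 2020) and on Hilbert spaces (Minh, 2020).

For other inputs, the closest work is Chizat (2023, Theorem 3.2), on compact domains. It bounds the excess Wasserstein objective of $\alpha_S$ by $\varepsilon^2$ times a sum of Fisher informations. One of these is the Fisher information of $\alpha_S$ itself, whose regularity is left open there.

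More is known for two *fixed* marginals. The cost has expansions of first order (Erbar et al., 2015; Pal, 2019; Nenna et al., 2026) and of second order (Chizat et al., 2020; Conforti & Tamanini, 2021). Malamut & Sylvestre (2023) found the exact suboptimality of the entropic plan for compactly supported marginals with finite Fisher information. In (1), however, one marginal depends on $\varepsilon$ and need not have a density.

**Main contributions.** We remove the Gaussian assumption from the three bias theorems of Janati et al. (2020a), in the form of sharp small-$\varepsilon$ asymptotics.

1. The variance biases $\pm d\varepsilon/2$ and $0$ hold for all inputs of finite entropy. No condition on smoothness, supports or transport maps is needed.
2. For regular inputs, every smooth statistic of $\alpha_S$ has bias $O(\varepsilon^2)$, with an explicit coefficient for the variance. Nothing is assumed about $\alpha_S$.
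3. For compactly supported inputs that are not all translates, and almost all weights, $\alpha_S$ is singular.

Section 2 states the results. Section 3 derives an exact identity for the variance, and Section 4 evaluates it as $\varepsilon\to0$. The remaining proofs are in the appendix.

## 2. Entropy bias for general inputs

**Notation.** We write $\langle\alpha,\zeta\rangle=\int\zeta\,d\alpha$ and $M(\alpha)=\langle\alpha,|x|^2\rangle$. The variance $\operatorname{Var}\alpha$ is the trace of the covariance matrix. If $\alpha$ has density $\rho$, then $H(\alpha)=-\int\rho\log\rho$, and $J(\alpha)=\int|\nabla\log\rho|^2\rho$ is its Fisher information. Otherwise $H(\alpha)=-\infty$. The density of $\mathcal N(0,sI)$ is $\gamma_s$, and $\|\cdot\|$ is the norm of $L^2(dx)$. On the line, $\mathcal Z$ is the set of $C^2$ functions with bounded second derivative.

All limits are taken as $\varepsilon\to0$, with inputs and weights fixed. Statements about $\alpha_\otimes$ and $\alpha_{\mathcal L}$ hold for any choice of minimizers.

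**Lebesgue reference.** On the line, the blur agrees to first order with convolution by $\gamma_{\varepsilon/2}$.

**Theorem 1 (Universal blurring).** *Assume that every $H(\alpha_k)$ is finite. Then*

$$\operatorname{Var}\alpha_{\mathcal L}=\operatorname{Var}\alpha_W+\tfrac{d\varepsilon}{2}+o(\varepsilon).$$

*If $d=1$, then $\langle\alpha_{\mathcal L}-\alpha_W,\zeta\rangle=\frac\varepsilon4\langle\alpha_W,\zeta''\rangle+o(\varepsilon)$ for all $\zeta\in\mathcal Z$.*

*Proof.* See Section 4.

**Product reference.** The bias has the same size and the opposite sign.

**Theorem 2 (Universal shrinking).** *Assume that every $H(\alpha_k)$ is finite. Then*

$$\operatorname{Var}\alpha_\otimes=\operatorname{Var}\alpha_W-\tfrac{d\varepsilon}{2}+o(\varepsilon).$$

*If $d=1$, then $\langle\alpha_\otimes-\alpha_W,\zeta\rangle=-\frac\varepsilon4\langle\alpha_W,\zeta''\rangle+o(\varepsilon)$ for all $\zeta\in\mathcal Z$.*

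*Proof.* See Section 4.

**Sinkhorn divergence.** The next theorem is our main result.

**Theorem 3 (Universal debiasing).**

*(i) For every $\varepsilon>0$ and all inputs in $\mathcal P_2$, the barycenter $\alpha_S$ exists and is unique. Its mean is the weighted average of the input means, and $\operatorname{Var}\alpha_S\le\operatorname{Var}\alpha_W+d\varepsilon/2$. If the inputs are translates of one measure, then so is $\alpha_S$.*

*(ii) If every $H(\alpha_k)$ is finite, then*

$$\operatorname{Var}\alpha_S=\operatorname{Var}\alpha_W+o(\varepsilon).$$

*If moreover $d=1$, then $\langle\alpha_S-\alpha_W,\zeta\rangle=o(\varepsilon)$ for all $\zeta\in\mathcal Z$.*

*Proof.* See Section 3 for (i) and Section 4 for (ii).

To describe the remaining bias, let $\mathcal A^m$ be the class of smooth functions with $|\nabla^j\zeta(x)|\le C_j(1+|x|)^{m-j}$ for all $j\ge0$.

**Assumption 1.** The barycenter $\alpha_W=e^{-V}dx$ satisfies a logarithmic Sobolev inequality, and $V\in\mathcal A^2$. The optimal maps from $\alpha_W$ to $\alpha_k$ are $\nabla\varphi_k$, where $\varphi_k\in\mathcal A^2$ and $\nabla^2\varphi_k\succeq\kappa I$ for some $\kappa>0$.

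This holds for nondegenerate Gaussians in any dimension. On the line, it holds whenever $\alpha_k=e^{-V_k}dx$ with $V_k\in\mathcal A^2$ and $V_k''\ge\kappa$ outside a bounded interval (Appendix B.3). Multimodal inputs are thus allowed.

**Theorem 4 (Residual bias).** *Under Assumption 1, in any dimension, $\langle\alpha_S-\alpha_W,\zeta\rangle=O(\varepsilon^2)$ for every $\zeta\in\mathcal A^2$. If $(\alpha_{k,t})_{t\in[0,1]}$ is the Wasserstein geodesic from $\alpha_W$ to $\alpha_k$, then*

$$\operatorname{Var}\alpha_S=\operatorname{Var}\alpha_W+\frac{\varepsilon^2}{16}\Big(\sum_kw_k\int_0^1J(\alpha_{k,t})\,dt-J(\alpha_W)\Big)+o(\varepsilon^2).\tag{4}$$

*Proof.* See Appendix B.

For univariate Gaussians, put $\bar\sigma=\sum_kw_k\sigma_k$. The bracket in (4) is then $\sum_kw_k/(\bar\sigma\sigma_k)-1/\bar\sigma^2$, in agreement with the expansion of (3). It is positive unless all $\sigma_k$ coincide, so the order $\varepsilon^2$ is optimal.

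One feature of the Gaussian case does not extend, namely the existence of a density.

**Proposition 1 (Singular barycenters).** *Assume that the inputs are compactly supported and are not all translates of one measure. Assume that $w_1,\dots,w_K$ are linearly independent over $\mathbb Q$. Then, for every $\varepsilon>0$, $\alpha_S$ is supported on a proper real-analytic subset of $\mathbb R^d$. In particular it is singular, and it is discrete if $d=1$.*

*Proof.* See Appendix C.

## 3. Entropic barycenters satisfy an exact variance identity

**Notation.** With $I(X;Y)$ the mutual information, set

$$\mathcal T(\alpha,\beta)=\min_{X\sim\alpha,\,Y\sim\beta}\frac{\mathbb E|X-Y|^2}{2\tau}+I(X;Y)+\frac d2\log(2\pi\tau),\qquad H_\tau(\alpha)=\mathcal T(\alpha,\alpha).$$

Each barycenter minimizes $\mathcal F(\alpha)=\sum_kw_k\mathcal T(\alpha,\alpha_k)-R(\alpha)$. We take $R=\theta H$, with $\theta=0$ for $\alpha_\otimes$ and $\theta=1$ for $\alpha_{\mathcal L}$. For $\alpha_S$ we take $R=\frac12H_\tau$ and set $\theta=\frac12$.

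We use three standard facts.

- **(F1)** The optimal plan in (2) is unique. Its density with respect to $\alpha\otimes\beta$ is $a(x)b(y)\gamma_\tau(x-y)$, with $\log a\in L^1(\alpha)$ and $\log b\in L^1(\beta)$. Conversely, a coupling of this form is optimal (Nutz, 2021, Theorem 4.2).
- **(F2)** We have $H(\alpha)\le C\log(2+M(\alpha))$, and $H$ is upper semicontinuous along weakly convergent sequences with bounded second moments.
- **(F3)** The Gibbs inequality: $\mathrm{KL}(\pi|\pi')\ge\langle\pi,u\rangle-\log\langle\pi',e^u\rangle$.

**The symmetric term.** By (F1) and symmetry, the optimal self-coupling $(X,X')$ of $\alpha$ has law $\gamma_\tau(x-y)\nu(dx)\nu(dy)$ for some positive measure $\nu$. Put

$$f=\gamma_{\tau/2}*\nu,\qquad\xi=\gamma_{\tau/2}*f,\qquad U=\frac{|X-X'|^2}{2\tau}.$$

Then $\alpha=\xi\nu$, $\|f\|=1$ and $H_\tau(\alpha)=-2\langle\alpha,\log\xi\rangle$. Parts (a) and (d) below adapt the kernel argument of Feydy et al. (2019) to $\mathcal P_2$. The half-variance smoothing $f$ also appears in Wormell & Reich (2021).

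**Lemma 1.** *Let $\alpha\in\mathcal P_2$.*

*(a) If $g\ge0$ and $0<\|g\|\le1$, then $H_\tau(\alpha)+\|f-g\|^2\le-2\langle\alpha,\log(\gamma_{\tau/2}*g)\rangle$, with equality for $g=f$.*

*(b) We have $H(\alpha)\le H_\tau(\alpha)$. For $\delta\ge0$ and $g_\delta=\gamma_\delta*\sqrt{\alpha*\gamma_{\delta+\tau/2}}$,*

$$H_\tau(\alpha)+\|f-g_\delta\|^2\le H(\alpha*\gamma_{\delta+\tau/2}).$$

*(c) For bounded $\chi$ and $\lambda\ge1$,*

$$\lambda^{-d/2}\,\mathbb E\big[\chi(X)e^{(1-1/\lambda)U}\big]=\int\big(\gamma_{\tau/2}*(\chi\nu)\big)\big(\gamma_{(\lambda-1)\tau}*f\big).\tag{5}$$

*Moreover $\mathbb Ee^{U/2}\le2^{d/2}$, $\ \mathbb E|X-X'|^2=d\tau-\tau^2\|\nabla f\|^2$, and $\|\Delta f\|\le C_d/\tau$.*

*(d) $H_\tau$ is strictly concave, and upper semicontinuous in the sense of (F2).*

*Proof.* (a) By Jensen's inequality,

$$2\Big\langle\alpha,\log\frac{\gamma_{\tau/2}*g}{\xi}\Big\rangle\le2\log\int fg\le2\int fg-2\le-\|f-g\|^2.$$

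(b) Suppose $\alpha$ has density $\rho$ and finite entropy. Apply (F3) with $\pi'=\alpha\otimes\alpha$ and $e^u=\gamma_\tau(x-y)/\sqrt{\rho(x)\rho(y)}$. Since $\int\sqrt\rho\,(\gamma_\tau*\sqrt\rho)\le1$, we get $H\le H_\tau$.

Next let $q=\alpha*\gamma_{\delta+\tau/2}$. Jensen's inequality gives $\log(\gamma_{\tau/2}*g_\delta)\ge\frac12\gamma_{\delta+\tau/2}*\log q$. Insert this in (a).

(c) Both sides of (5) equal $\iint\chi(x)\gamma_{\lambda\tau}(x-y)\,d\nu\,d\nu$. For $\chi=1$ the right side is $\int e^{-(\lambda-1)\tau|\omega|^2/2}|\hat f(\omega)|^2d\omega\le1$. Taking $\lambda=2$ gives the exponential bound. Differentiating once and twice at $\lambda=1^+$ gives the other two claims.

(d) By (a), $H_\tau$ is a minimum of linear functionals, attained only at $g=f$. Since $f$ determines $\nu$ and hence $\alpha$, concavity is strict.

For semicontinuity, take $g=(1-t)f+tce^{-|x|}$, where $\|ce^{-|x|}\|=1$. The function $\log(\gamma_{\tau/2}*g)$ is continuous with at most linear growth. Along a sequence $\beta_n\to\alpha$ as in (F2), part (a) therefore gives $\limsup H_\tau(\beta_n)\le H_\tau(\alpha)-2\log(1-t)$. Let $t\to0$. ∎

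**Optimality condition.** The functional $\mathcal T(\cdot,\alpha_k)$ is convex, weakly lower semicontinuous, and at least $W_2^2(\cdot,\alpha_k)/2\tau$ plus a constant. By (F2) and Lemma 1(b, d), the direct method gives a minimizer $\alpha$ of $\mathcal F$. Let $(X,Y_k)$ be its optimal entropic coupling with $\alpha_k$.

**Lemma 2.** *For every $C^1$ vector field $\eta$ with bounded derivative,*

$$\sum_kw_k\mathbb E[\eta(X)\cdot(X-Y_k)]=B(\eta):=\begin{cases}\theta\tau\langle\alpha,\operatorname{div}\eta\rangle&\text{if }R=\theta H,\\ \frac12\mathbb E[(\eta(X)-\eta(X'))\cdot(X-X')]&\text{if }R=\frac12H_\tau.\end{cases}\tag{6}$$

*Proof.* For small $|t|$, the map $x\mapsto x_t=x+t\eta(x)$ is a diffeomorphism. Let $\alpha^t$ be the law of $X_t$. Since $I(X_t;Y_k)=I(X;Y_k)$,

$$\mathcal T(\alpha^t,\alpha_k)\le\mathcal T(\alpha,\alpha_k)+\tfrac t\tau\mathbb E[\eta(X)\cdot(X-Y_k)]+O(t^2).$$

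We claim that $R(\alpha^t)\ge R(\alpha)+\frac t\tau B(\eta)+O(t^2)$. For $\theta H$, this is the change of variables formula. For $\frac12H_\tau$, pull back a self-coupling of $\alpha^t$ to one of $\alpha$, and apply (F3) with $e^u=\gamma_\tau(x_t-y_t)/(\xi(x)\xi(y))$. This gives

$$H_\tau(\alpha^t)\ge H_\tau(\alpha)-\log\mathbb E\frac{\gamma_\tau(X_t-X_t')}{\gamma_\tau(X-X')}=H_\tau(\alpha)+\tfrac{2t}\tau B(\eta)+O(t^2).$$

The expansion is valid because $\eta$ is Lipschitz and $\mathbb Ee^{U/2}<\infty$. Minimality for both signs of $t$ proves (6). ∎

The same argument applies to $\alpha_W$, with $B=0$. Constant fields $\eta$ show that all these barycenters have the weighted average of the input means as their mean.

Now take $\eta=\mathrm{id}$ and use $|x-y|^2=|y|^2-|x|^2+2x\cdot(x-y)$, for both $\alpha$ and $\alpha_W$. With $G=\sum_kw_kW_2^2(\alpha_W,\alpha_k)$, subtraction gives the exact identity

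$$\operatorname{Var}\alpha-\operatorname{Var}\alpha_W=2B(\mathrm{id})-\Big(\sum_kw_k\mathbb E|X-Y_k|^2-G\Big).\tag{7}$$

**Proof of Theorem 3(i).** Uniqueness follows from Lemma 1(d). In (7), the bracket is nonnegative and $2B(\mathrm{id})=\mathbb E|X-X'|^2\le d\tau$. This proves the variance bound.

Applying (F3) with $e^u=\gamma_\tau(x-y)/(\xi_\alpha(x)\xi_\beta(y))$ gives $S_\varepsilon(\alpha,\beta)\ge-\varepsilon\log\int f_\alpha f_\beta\ge0$. Also, $S_\varepsilon$ is the squared distance between the means plus the divergence between the centered measures. If the centered inputs coincide, the centered barycenter must therefore equal them. ∎

## 4. The first-order bias is universal

In this section every $H(\alpha_k)$ is finite, and $\rho_k$ is the density of $\alpha_k$.

**Wasserstein potentials.** By Agueh & Carlier (2011, Propositions 3.5 and 3.8), $\alpha_W$ is unique. Moreover, there are convex $\varphi_k$ whose subdifferentials carry the optimal plans from $\alpha_W$ to $\alpha_k$, and

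$$s(x):=\tfrac12|x|^2-\sum_kw_k\varphi_k(x)\ge0,\qquad s=0\quad\alpha_W\text{-a.e.}$$

Replace each $\varphi_k$ in turn by the convex envelope of $(\frac12|x|^2-\sum_{j\ne k}w_j\varphi_j)/w_k$. This can only increase $\varphi_k$, leaves it unchanged on $\{s=0\}$, and keeps $s\ge0$. The properties above therefore persist.

The conjugate $\psi_k=\varphi_k^*$ is now a supremum of functions of the form $w_k|y|^2/2+\text{affine}$. So it is $w_k$-strongly convex, and $T_k=\nabla\varphi_k$ is $w_k^{-1}$-Lipschitz.

Lipschitz maps preserve null sets, so $\alpha_W$ has a density $\rho_W$. The Jacobian equation $\rho_W=(\rho_k\circ T_k)\det\nabla^2\varphi_k$ holds $\alpha_W$-a.e. with Alexandrov Hessians, and likewise for $\psi_k$ (McCann, 1997, Theorem 4.4). Since $\nabla^2\varphi_k$ is bounded, $H(\alpha_W)$ is finite and

$$\langle\alpha_W,\log\det\nabla^2\varphi_k\rangle=H(\alpha_k)-H(\alpha_W)=-\langle\alpha_k,\log\det\nabla^2\psi_k\rangle.\tag{8}$$

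**Duality gaps.** Define

$$D_k(x,y)=\varphi_k(x)+\psi_k(y)-x\cdot y\ \ge\ \tfrac{w_k}2|y-T_k(x)|^2.$$

For any square-integrable $X$ and any $Y_k\sim\alpha_k$,

$$\sum_kw_k\mathbb E|X-Y_k|^2-G=2\,\mathbb Es(X)+2\sum_kw_k\mathbb ED_k(X,Y_k).\tag{9}$$

Indeed, the difference of the two sides depends only on the inputs, and it vanishes for the Wasserstein couplings. For $Y\sim\alpha_k$, set

$$e_k(X,Y)=\frac{\mathbb ED_k(X,Y)}\tau+I(X;Y)+\frac d2\log(2\pi\tau)-\frac{H(\alpha_W)+H(\alpha_k)}2.$$

The next two lemmas are proved in Appendix A. Lemma 3 is a version of the fixed-marginal expansions cited in the introduction. Lemma 4 uses the local Gaussian approximation found in Pal (2019), but allows the law of $X$ to vary and to be singular.

**Lemma 3.** *There are couplings $(X,Y)$ of $\alpha_W$ and $\alpha_k$, depending on $\tau$, with $\limsup e_k(X,Y)\le0$.*

**Lemma 4.** *Let $(X,Y)$ depend on $\tau$, with $X$ square-integrable and $Y\sim\alpha_k$. Write $D=D_k(X,Y)$.*

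*(a) We have $e_k(X,Y)\ge\mathbb ED/2\tau-C$.*

*(b) Assume $\mathbb ED=O(\tau)$. Then $X-\nabla\psi_k(Y)\to0$ in probability. Let $N\sim\mathcal N(0,I)$. For every continuous $\Gamma$ on $\mathbb R^d\times[0,\infty)$ with $|\Gamma(x,u)|\le u/2$,*

$$\liminf\big[e_k(X,Y)-\mathbb E\Gamma(X,D/\tau)\big]\ge-\int\log\mathbb Ee^{\Gamma(x,|N|^2/2)}\,d\alpha_W(x).$$

**Proof of Theorems 1, 2 and 3(ii).** Let $\alpha$ minimize $\mathcal F$. Abbreviate $e_k=e_k(X,Y_k)$ and $D_k=D_k(X,Y_k)$.

*Step 1: comparison with $\alpha_W$.* We have $\mathcal F(\alpha)\le\mathcal F(\alpha_W)$ and $R(\alpha_W)\ge\theta H(\alpha_W)$. By (9) and Lemma 3,

$$\frac{\mathbb Es(X)}\tau+\sum_kw_ke_k+\big[\theta H(\alpha_W)-R(\alpha)\big]\le o(1).\tag{10}$$

Lemma 4(a), Lemma 1(b) and (F2) then give

$$\mathbb Es(X)+\sum_kw_k\mathbb ED_k\le C\tau\log(2+M(\alpha)).$$

Together with (9), this shows that $M(\alpha)$ is bounded, that $\mathbb ED_k=O(\tau)$, and that $\sum_kw_kW_2^2(\alpha,\alpha_k)\to G$. By tightness and the uniqueness of $\alpha_W$, we get $\alpha\to\alpha_W$ weakly.

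Every term on the left of (10) now has a nonnegative lower limit. For $e_k$, use Lemma 4(b) with $\Gamma=0$. For the bracket, use (F2) and Lemma 1(b). Hence

$$\mathbb Es(X)=o(\tau),\qquad e_k\to0,\qquad R(\alpha)\to\theta H(\alpha_W).\tag{11}$$

*Step 2: the cross terms.* Let $\chi$ be bounded and continuous. For small $|t|$, Lemma 4(b) with $\Gamma=t\chi(x)u$ gives

$$\limsup\ t\,\mathbb E[\chi(X)D_k/\tau]\le-\tfrac d2\langle\alpha_W,\log(1-t\chi)\rangle.$$

Dividing by $|t|$ and letting $t\to0$ from both sides, we obtain

$$\mathbb E[\chi(X)D_k/\tau]\to\tfrac d2\langle\alpha_W,\chi\rangle.\tag{12}$$

Taking instead $\Gamma=\frac12(u-L)_+$ and letting $L\to\infty$ shows that $D_k/\tau$ is uniformly integrable as $\tau\to0$.

*Step 3: the symmetric term.* Suppose $R=\frac12H_\tau$, and apply Lemma 1(b) with $\delta=\sqrt\tau$. By (11) and (F2), $\|f-g_\delta\|\to0$. Plancherel's theorem gives $\|\gamma_{(\lambda-1)\tau}*g_\delta-g_\delta\|\le(\lambda-1)\tau/\delta$. Thus $\|\gamma_{(\lambda-1)\tau}*f-f\|\to0$.

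Since $\|\gamma_{\tau/2}*(\chi\nu)\|\le\sup|\chi|$, the right side of (5) equals $\langle\alpha,\chi\rangle+o(1)$. So

$$\mathbb E[\chi(X)e^{tU}]\to(1-t)^{-d/2}\langle\alpha_W,\chi\rangle\qquad(0\le t<1).$$

The uniform bound on $\mathbb Ee^{U/2}$ lets us differentiate this limit at $t=0$:

$$\mathbb E[\chi(X)U]\to\tfrac d2\langle\alpha_W,\chi\rangle.\tag{13}$$

In all three cases, therefore, $B(\mathrm{id})=\theta d\tau+o(\tau)$. Combining (7), (9), (11) and (12) proves the three variance statements:

$$\operatorname{Var}\alpha-\operatorname{Var}\alpha_W=(2\theta-1)d\tau+o(\tau).$$

*Step 4: test functions on the line.* Let $d=1$. On the closed set $\{s=0\}$ we have $s'=0$, that is, $\sum_kw_kT_k=\mathrm{id}$. Redefine $T_k$ by linear interpolation on the bounded gaps of this set, and with slope 1 on the unbounded ones. Put $\varphi_k(x)=\int_0^xT_k$. Then $s\equiv0$, and all the arguments above apply to these potentials.

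Let $Z_k=\psi_k'(Y_k)$, so that $Z_k\sim\alpha_W$ and $Y_k=T_k(Z_k)$. Integration by parts gives $D_k=\int_X^{Z_k}(x-X)T_k'(x)\,dx$.

For $\zeta\in\mathcal Z$, define $\zeta_k(x)=\zeta(0)+\int_0^x\zeta'T_k'$. These functions have at most quadratic growth, and $\sum_kw_k\zeta_k=\zeta$. Since $T_k'\ge0$, the mean value theorem gives

$$\zeta_k(Z_k)-\zeta_k(X)=\zeta'(X)\big(Y_k-T_k(X)\big)+\zeta''(\hat X_k)D_k$$

for some $\hat X_k$ between $X$ and $Z_k$. Take expectations, sum with weights $w_k$, and use (6):

$$\langle\alpha-\alpha_W,\zeta\rangle=B(\zeta')-\sum_kw_k\mathbb E[\zeta''(\hat X_k)D_k].$$

The variables $X$ are tight and $X-Z_k\to0$ in probability. By uniform integrability, we may replace $\hat X_k$ by $X$ at a cost $o(\tau)$. By (12), the sum is then $\frac\tau2\langle\alpha_W,\zeta''\rangle+o(\tau)$.

Finally, $B(\zeta')=\theta\tau\langle\alpha_W,\zeta''\rangle+o(\tau)$. For $R=\theta H$ this follows from weak convergence. For $R=\frac12H_\tau$ it follows from (13) and the same mean value argument. Hence

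$$\langle\alpha-\alpha_W,\zeta\rangle=(\theta-\tfrac12)\,\tau\,\langle\alpha_W,\zeta''\rangle+o(\tau).\qquad∎$$

*Remark.* The proof covers $R=\theta H$ for every fixed $\theta\ge0$. It therefore also gives the first-order bias of the doubly regularized barycenters of Chizat (2023), posed on $\mathbb R^d$ with proportional regularization parameters.

## Conclusion

The blurring, shrinking and debiasing found for Gaussians hold, with the same first-order constants, for all inputs in $\mathcal P_2$ of finite entropy. For regular inputs, the remaining bias of the Sinkhorn barycenter is of second order. When $d\ge2$, our results for statistics other than the mean and the variance require Assumption 1. We leave open whether that assumption can be removed.

## A. Proofs of Lemmas 3 and 4

We drop the index $k$ from $\varphi,\psi,T,D,w$.

**Proof of Lemma 3.** Fix $\delta>0$. We have $0\prec\nabla^2\varphi\preceq I/w$ $\alpha_W$-a.e. By (8) and monotone convergence, there is a Borel field $A\succeq\nabla^2\varphi$, taking finitely many positive definite values $A_j$, such that

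$$\langle\alpha_W,\log\det A\rangle\le H(\alpha_k)-H(\alpha_W)+2\delta.$$

Let $p_j>0$ be the mass of $\{A=A_j\}$, and let $\mu_j$ be $\alpha_W$ conditioned on this set. With probability $p_j$, draw $(X,Z)$ so that $(A_j^{1/2}X,A_j^{1/2}Z)$ is the optimal self-coupling of $(A_j^{1/2})_\#\mu_j$.

Both $X$ and $Z$ have law $\alpha_W$, and each determines $j$. Hence

$$\frac{\mathbb E|A(Z)^{1/2}(X-Z)|^2}{2\tau}+I(X;Z)+\frac d2\log(2\pi\tau)=\sum_jp_j\Big[H_\tau\big((A_j^{1/2})_\#\mu_j\big)-\log p_j\Big].$$

By Lemma 1(b) and (F2), the upper limit of the right side is at most

$$H(\alpha_W)+\tfrac12\langle\alpha_W,\log\det A\rangle\le\tfrac12\big(H(\alpha_W)+H(\alpha_k)\big)+\delta.$$

Set $Y=T(Z)$, so that $I(X;Y)\le I(X;Z)$. Alexandrov's theorem and the Lipschitz bound on $T$ give

$$D(x,T(z))\le\tfrac12|A(z)^{1/2}(x-z)|^2+\omega(z,|x-z|)\,|x-z|^2,$$

where $\omega$ is bounded and $\omega(z,r)\downarrow0$ as $r\downarrow0$ for a.e. $z$. By Lemma 1(c), $|X-Z|^2/\tau$ is bounded in $L^2$. The last term therefore has expectation $o(\tau)$, and $\limsup e_k(X,Y)\le\delta$. A diagonal choice as $\delta\to0$ concludes. ∎

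**Proof of Lemma 4.** Define

$$Q_\tau(x)=(2\pi\tau)^{-d/2}\int_{\{\psi<\infty\}}\exp\Big(-\frac{D(x,y)}\tau+\Gamma\Big(x,\frac{D(x,y)}\tau\Big)\Big)dy\ \le\ (2/w)^{d/2}.$$

Let $p(x,\cdot)$ be the probability density proportional to the integrand. Applying (F3) to $I(X;Y)$ with $e^u=p(x,y)/\rho_k(y)$ gives

$$e_k(X,Y)-\mathbb E\Gamma(X,D/\tau)\ge\tfrac12\big(H(\alpha_k)-H(\alpha_W)\big)-\mathbb E\log Q_\tau(X).\tag{14}$$

The choice $\Gamma=u/2$ proves (a).

For (b), let $y$ be an interior point of $\{\psi<\infty\}$ at which $\psi$ has a second-order expansion, with Hessian $A\succeq wI$. This describes $\alpha_k$-almost every $y$. Suppose that $\tau_n\to0$ and $D(x_n,y)\le L\tau_n$. Put

$$p_n=\frac{x_n-\nabla\psi(y)}{\sqrt{\tau_n}},\qquad\psi_n(u)=\frac{\psi(y+\sqrt{\tau_n}u)-\psi(y)-\sqrt{\tau_n}\,\nabla\psi(y)\cdot u}{\tau_n}.$$

Then $\psi_n(u)\to\frac12u\cdot Au$ locally uniformly, and $\psi_n(u)\ge w|u|^2/2$. Also $\psi_n^*(p_n)=D(x_n,y)/\tau_n\le L$. So $|p_n|\le L+\sup_{|u|\le1}\psi_n(u)$ stays bounded, and $x_n\to\nabla\psi(y)$.

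Along any subsequence with $p_n\to p$, the suprema defining $\psi_n^*(p_n)$ are attained in a fixed ball. Therefore

$$\frac{D(x_n,y+\sqrt{\tau_n}u)}{\tau_n}=\psi_n(u)-p_n\cdot u+\psi_n^*(p_n)\to\tfrac12|A^{1/2}u-A^{-1/2}p|^2.$$

Dominated convergence gives a limit that does not depend on $p$:

$$\log Q_{\tau_n}(x_n)\to z(y):=-\tfrac12\log\det A+\log\mathbb Ee^{\Gamma(\nabla\psi(y),|N|^2/2)}.$$

Thus, for each $L$ and a.e. $y$, both convergences are uniform over $\{x:D(x,y)\le L\tau\}$. The law of $Y$ is fixed, and $\mathbb P(D>L\tau)\le C/L$. Hence $X-\nabla\psi(Y)$ and $\log Q_\tau(X)-z(Y)$ tend to zero in probability.

The second difference is at most $C+|z(Y)|$, which is integrable by (8). So $\limsup\mathbb E\log Q_\tau(X)\le\langle\alpha_k,z\rangle$. Insert this in (14), and use (8) and $\nabla\psi(Y)\sim\alpha_W$. ∎

## B. Proof of Theorem 4

### B.1. A uniform Laplace expansion

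We extend $\mathcal A^m$ to families that are smooth in $\tau\in[0,\tau_0]$, requiring the same bounds, uniformly in $\tau$, for each $\tau$-derivative. We shrink $\tau_0$ as needed. By Taylor's formula, a family in $\mathcal A^m$ that is pointwise $O(\tau^n)$ belongs to $\tau^n\mathcal A^m$.

**Lemma 5.** *Let $W\in\mathcal A^2$ with $\nabla^2W\succeq cI$, $c>0$, and let $\zeta\in\mathcal A^m$. Then $W^*\in\mathcal A^2$, and*

$$\Lambda[W,\zeta](x)=(2\pi\tau)^{-d/2}\int\zeta(y)\,e^{(x\cdot y-W(y)-W^*(x))/\tau}dy$$

*belongs to $\mathcal A^m$. Its value at $\tau=0$ is $(\zeta/\sqrt{\det\nabla^2W})\circ\nabla W^*$. Moreover, $\Lambda[W,1]$ is bounded away from zero.*

*Proof.* The map $\nabla W$ is bi-Lipschitz. Differentiating its inverse $y_x=\nabla W^*(x)$ shows that $W^*\in\mathcal A^2$. With $a=\sqrt\tau$,

$$\Lambda[W,\zeta](x)=(2\pi)^{-d/2}\int\zeta(y_x+az)\exp\Big(-\int_0^1(1-t)\,z\cdot\nabla^2W(y_x+taz)z\,dt\Big)dz.$$

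This gives the value at zero and the lower bound.

Now treat $a\in[-1,1]$ and $\tau$ as independent variables. The ratio of $1+|y_x+taz|$ to $1+|x|$, and its inverse, are at most $C(1+|z|)$. So any derivative of the integrand that has order $j$ in $x$ is bounded by $(1+|x|)^{m-j}e^{-c|z|^2/2}$ times a polynomial in $|z|$.

The integral is even in $a$. For an even function $g$ we have $\partial_{a^2}g(a)=\frac12\int_0^1g''(ta)\,dt$, which is again even. The integral is therefore smooth in $a^2$, with the same bounds. ∎

### B.2. The second-order bias

We construct an approximate barycenter and then compare $\alpha=\alpha_S$ with it.

Under Assumption 1 we may take $\sum_kw_k\varphi_k=|x|^2/2$. We have $\rho_k=e^{-V_k}$ with $V_k\circ T_k=V+\log\det\nabla^2\varphi_k$, so $V_k\in\mathcal A^2$. Each $\alpha_k$ is a Lipschitz image of $\alpha_W$, so it also satisfies a logarithmic Sobolev inequality. All these measures have Gaussian tails. Section 4 applies, and in particular $M(\alpha)$ is bounded.

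**Approximate kernels.** Let $W_k=\psi_k+\tau V_k/2$. Define a Markov kernel $P_k$ with density

$$p_k(x,y)=(2\pi\tau)^{-d/2}e^{(x\cdot y-W_k(y)-\Phi_k(x))/\tau},\qquad\Phi_k=W_k^*+\tau\log\Lambda[W_k,1].$$

Lemma 5 and the Jacobian equation give

$$\Phi_k\in\varphi_k-\tfrac\tau2V+\tau^2\mathcal A^2.\tag{15}$$

Let $A=\nabla^2\psi_k$, and evaluate functions of $y$ at $T_k(x)$. Expanding the integral in Lemma 5 shows that, up to $O(\tau^2)$, $P_k(x,\cdot)$ has mean $T_k(x)-\frac\tau2A^{-1}\nabla(V_k+\log\det A)$ and covariance $\tau A^{-1}$. Its higher centered moments are $O(\tau^2)$. Since $\operatorname{div}A^{-1}=-A^{-1}\nabla\log\det A$, we obtain, for $\zeta\in\mathcal A^2$,

$$P_k\zeta\in\Big(\zeta+\frac{\tau}{2\rho_k}\operatorname{div}(\rho_kA^{-1}\nabla\zeta)\Big)\circ T_k+\tau^2\mathcal A^2.\tag{16}$$

**An approximate barycenter.** Let $m=\Delta\sqrt{\rho_W}/(4\sqrt{\rho_W})\in\mathcal A^2$. Apply Lemma 5 to $|y|^2/2+\tau(V/2+\tau m)$. Together with the pointwise expansion of the heat semigroup, this gives

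$$\log\big(\gamma_\tau*e^{-V/2-\tau m}\big)\in-V/2+\tau m+\tau^2\mathcal A^2.\tag{17}$$

Set $\tilde\nu=c_\tau e^{-V/2-\tau m}$, $\tilde f=\gamma_{\tau/2}*\tilde\nu$, $\tilde\xi=\gamma_\tau*\tilde\nu$ and $\tilde\alpha=\tilde\xi\tilde\nu$, where $c_\tau$ gives $\tilde\alpha$ mass 1.

By (17) and the Gaussian tails, $c_\tau$ is smooth and equals $1+O(\tau^2)$. So $\tilde\alpha=e^{-\tilde V}$ with $\tilde V\in V+\tau^2\mathcal A^2$, and

$$\langle\tilde\alpha-\alpha_W,\zeta\rangle=O(\tau^2)\qquad(\zeta\in\mathcal A^2).\tag{18}$$

By (F1), $\tilde\nu,\tilde f,\tilde\xi$ are exactly the objects of Lemma 1 for $\tilde\alpha$.

The measure $\tilde\alpha_k=\tilde\alpha P_k$ has log-density

$$\big((\Phi_k+\tau\tilde V)^*-W_k\big)/\tau+\log\Lambda[\Phi_k+\tau\tilde V,1],$$

which lies in $\mathcal A^2$ because the numerator vanishes at $\tau=0$. By (16) and (18), $\langle\tilde\alpha_k-\alpha_k,\zeta\rangle=O(\tau^2)$ for all $\zeta\in C_c^\infty$. Hence $\ell_k=\log(d\tilde\alpha_k/d\alpha_k)$ and $\partial_\tau\ell_k$ vanish at $\tau=0$, so $\ell_k\in\tau^2\mathcal A^2$.

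A logarithmic Sobolev inequality implies Talagrand's inequality $W_2^2\le C\,\mathrm{KL}$ (Otto & Villani, 2000). Using both, we get

$$W_2^2(\tilde\alpha_k,\alpha_k)\le C\langle\tilde\alpha_k,|\nabla\ell_k|^2\rangle=O(\tau^4).\tag{19}$$

**Correcting the marginals.** Define $\mathcal K_k(\beta)=\min_{\pi\in\Pi(\beta,\alpha_k)}\mathrm{KL}(\pi|\beta\otimes P_k)$. Expanding $\log p_k$ gives

$$\mathcal T(\beta,\alpha_k)=\mathcal K_k(\beta)+\tfrac1\tau\big\langle\beta,\tfrac12|x|^2-\Phi_k\big\rangle+\text{const},\tag{20}$$

and the two problems have the same optimal plan. We claim that $\mathcal K_k(\tilde\alpha)=O(\tau^3)$.

Let $(\tilde X,\tilde Y)\sim\tilde\alpha\otimes P_k$, and let $Y$ be the image of $\tilde Y$ under the optimal map to $\alpha_k$. By data processing and $\mathrm{KL}(\tilde\alpha_k|\alpha_k)\ge0$,

$$I(\tilde X;Y)\le I(\tilde X;\tilde Y)\le\mathbb E\log\frac{p_k(\tilde X,\tilde Y)}{\rho_k(\tilde Y)}.$$

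Subtract $\mathbb E\log(p_k(\tilde X,Y)/\rho_k(Y))$. With $\Psi=\psi_k-\tau V_k/2$, this yields

$$\tau\mathcal K_k(\tilde\alpha)\le\mathbb E\big[\Psi(Y)-\Psi(\tilde Y)-\tilde X\cdot(Y-\tilde Y)\big].$$

Differentiating the density of $\tilde\alpha_k$ gives $\mathbb E[\tilde X|\tilde Y]=(\nabla\Psi+\tau\nabla\ell_k)(\tilde Y)$. Since $\nabla^2\Psi$ is bounded, (19) shows that the right side is $O(\tau^4)$. This proves the claim.

**Stability.** By (15) and (17),

$$\tfrac1\tau\Big(\tfrac12|x|^2-\sum_kw_k\Phi_k\Big)+\log\tilde\xi=\tau r,\qquad r\in\mathcal A^2.$$

Let $\mathcal K=\sum_kw_k\mathcal K_k(\alpha)$. Insert (20), and Lemma 1(a) with $g=\tilde f$, into $\mathcal F(\alpha)\le\mathcal F(\tilde\alpha)$:

$$\mathcal K+\tfrac12\|f-\tilde f\|^2\le C\tau^3+\tau\langle\tilde\alpha-\alpha,r\rangle.\tag{21}$$

Each $P_1(x,\cdot)$ is $(c/\tau)$-strongly log-concave. We apply Talagrand's inequality conditionally on $x$, a device related to the stability arguments of Chiarini et al. (2024). It gives $W_2^2(\alpha_1,\alpha P_1)\le C\tau\mathcal K$. By (19),

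$$W_2(\alpha P_1,\tilde\alpha P_1)\le C(\sqrt{\tau\mathcal K}+\tau^2).$$

Every $\zeta\in\mathcal A^2$ lies in $P_1u+\tau^2\mathcal A^2$ for some $u\in\mathcal A^2$. Indeed, (16) gives $\zeta-P_1(\zeta\circ T_1^{-1})=\tau\zeta_1$ with $\zeta_1\in\mathcal A^2$, and we take $u=(\zeta+\tau\zeta_1)\circ T_1^{-1}$.

The gradient of $u$ grows at most linearly, and all the measures involved have bounded second moments. Therefore

$$|\langle\alpha-\tilde\alpha,\zeta\rangle|\le C_\zeta(\sqrt{\tau\mathcal K}+\tau^2).\tag{22}$$

Using (22) with $\zeta=r$ in (21) gives $\mathcal K+\frac12\|f-\tilde f\|^2\le C\tau^3+C\tau^{3/2}\sqrt{\mathcal K}$. Hence

$$\mathcal K+\|f-\tilde f\|^2=O(\tau^3).\tag{23}$$

Now (22) and (18) prove the first claim of Theorem 4.

**The variance coefficient.** By (7), (9) and Lemma 1(c),

$$\operatorname{Var}\alpha-\operatorname{Var}\alpha_W=d\tau-\tau^2\|\nabla f\|^2-2\sum_kw_k\mathbb ED_k.\tag{24}$$

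By (23) and Lemma 1(c),

$$\|\nabla(f-\tilde f)\|^2\le\|f-\tilde f\|\,\|\Delta(f-\tilde f)\|=O(\tau^{1/2}).$$

Dominated convergence gives $\nabla\tilde\nu\to\nabla\sqrt{\rho_W}$ in $L^2$, and so $\nabla\tilde f$ has the same limit. Thus $\|\nabla f\|^2\to J(\alpha_W)/4$.

For the last term of (24), let $b(\tau,x)=(\Phi_k-\varphi_k)(x)/\tau\in\mathcal A^2$ and $b_1=\partial_\tau b(0,\cdot)$. For small $|t|$,

$$\begin{aligned}\log\int e^{tD_k(x,y)/\tau}p_k(x,y)\,dy&=-\tfrac d2\log(1-t)+b\big(\tfrac\tau{1-t},x\big)-b(\tau,x)\\&=t\big(\tfrac d2+\tau b_1(x)\big)+O\big((t^2+|t|\tau^2)(1+|x|^2)\big).\end{aligned}$$

Apply (F3) conditionally on $X$, with $t=\pm\tau^{3/2}$, and use $\mathcal K_k(\alpha)=O(\tau^3)$. Together with the first claim for $\zeta=b_1$, this gives

$$\mathbb ED_k=\tfrac{d\tau}2+\tau^2\langle\alpha_W,b_1\rangle+O(\tau^{5/2}).\tag{25}$$

It remains to identify $b_1$, which we do by the classical WKB computation. Let $\varrho_t$ be the density of $\alpha_{k,t}$, and set

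$$q_1=\tfrac12|y|^2-\psi_k,\qquad q_t(x)=\max_y\Big[q_1(y)-\frac{|x-y|^2}{2(1-t)}\Big].$$

Then $\partial_tq+\frac12|\nabla q|^2=0$ and $\partial_t\varrho+\operatorname{div}(\varrho\nabla q)=0$. Define

$$u(\tau,t,\cdot)=e^{-q_t/\tau}\ \gamma_{\tau(1-t)}*\big(e^{q_1/\tau}\sqrt{\rho_k}\big).$$

We have $u(\tau,0,\cdot)=e^{b(\tau,\cdot)}$ and $u(\tau,1,\cdot)=\sqrt{\rho_k}$. The substitution of Lemma 5, with $a=\sqrt{\tau(1-t)}$, shows that $u$ is smooth up to $\tau=0$ and $t=1$. Here the relevant Hessian is $tI+(1-t)\nabla^2\psi_k$, which is uniformly positive.

The backward heat equation becomes

$$\partial_tu+\nabla q\cdot\nabla u+\tfrac12u\,\Delta q=-\tfrac\tau2\Delta u.$$

The function $\sqrt{\varrho_t}$ solves the same equation with right side zero. Along $x_t=(1-t)x+tT_k(x)$, we therefore have

$$\frac{d}{dt}\frac{u}{\sqrt{\varrho_t}}=-\frac\tau2\frac{\Delta u}{\sqrt{\varrho_t}}.$$

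It follows that $u(0,t,\cdot)=\sqrt{\varrho_t}$ and $b_1(x)=\frac12\int_0^1(\Delta\sqrt{\varrho_t}/\sqrt{\varrho_t})(x_t)\,dt$. Since $\log\varrho_t\in\mathcal A^2$ uniformly in $t$, integration by parts gives

$$\langle\alpha_W,b_1\rangle=-\tfrac18\int_0^1J(\alpha_{k,t})\,dt.$$

Substituting this in (25) and (24) proves (4). ∎

### B.3. Assumption 1 on the line

Let $V_k\in\mathcal A^2$ with $V_k''\ge\kappa$ outside a bounded interval. For large $y$,

$$h_k(y):=-\log\alpha_k([y,\infty))=V_k(y)+\log y-\log\int_0^\infty e^{V_k(y)-V_k(y+u/y)}du.$$

The exponent lies between $-C(u+u^2)$ and $-cu$. Its $j$-th derivative in $y$ is bounded by $y^{-j}$ times a polynomial in $u$. So the last term satisfies the bounds of $\mathcal A^0$ near $+\infty$. Consequently $\sqrt{h_k}$ satisfies those of $\mathcal A^1$ there, and its derivative is bounded away from zero.

Increasing maps with these two properties are stable under inversion, composition and convex combination. Let $Q_k$ be the increasing map from $\mathcal N(0,1)$ to $\alpha_k$. Near $+\infty$ it equals $(\sqrt{h_k})^{-1}\circ\sqrt{h}$, where $h$ is the analogue of $h_k$ for $\mathcal N(0,1)$. The same reasoning applies near $-\infty$, and $Q_k$ is a smooth diffeomorphism. So $Q_k$ has both properties on $\mathbb R$.

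The same then holds for $Q=\sum_kw_kQ_k$ and for $T_k=Q_k\circ Q^{-1}$. Finally, $\alpha_W=Q_\#\mathcal N(0,1)$. This gives $V\in\mathcal A^2$ and, since $Q$ is Lipschitz, the logarithmic Sobolev inequality. ∎

## C. Proof of Proposition 1

Deducing discreteness of an optimizer from analyticity goes back to Smith (1971). The use of Hadamard's factorization recalls the proof of Cramér's decomposition theorem.

By (F1), the law of $Y_k$ given $X=x$ is proportional to $e^{x\cdot y/\tau}\mu_k(dy)$, where $\mu_k$ is a finite, compactly supported measure. Define

$$L_k(x)=\int e^{x\cdot y/\tau}d\mu_k(y),\qquad L(x)=\int e^{x\cdot y/\tau-|y|^2/2\tau}d\nu(y).$$

These functions are positive on $\mathbb R^d$ and extend to entire functions. For $L$, this holds because $\xi$ is finite everywhere.

By symmetry, $B(\eta)=\mathbb E[\eta(X)\cdot(X-X')]$. So (6) says that $\sum_kw_k\mathbb E[Y_k|X]=\mathbb E[X'|X]$, that is,

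$$\sum_kw_k\nabla\log L_k=\nabla\log L\qquad\alpha_S\text{-a.e.}\tag{26}$$

It suffices to show that this analytic identity cannot hold on all of $\mathbb R^d$. Suppose that it does, and fix a unit vector $e$. Let $n_k$ and $n$ be the vanishing orders of $z\mapsto L_k(ze)$ and $z\mapsto L(ze)$ at a point of $\mathbb C$.

Taking residues in the meromorphic continuation of (26) gives $\sum_kw_k(n_k-n)=0$. Linear independence over $\mathbb Q$ forces $n_k=n$ for all $k$.

Thus $L_k(ze)$ and $L_1(ze)$ are entire functions of exponential type with the same zeros. By Hadamard's theorem, their ratio is $e^{a+bz}$. The smooth function $\log(L_k/L_1)$ is therefore affine on every line through the origin, and hence affine.

By uniqueness of Laplace transforms, $\mu_k$ is a multiple of the translate of $\mu_1$ by some vector $v_k$. The conditional law of $Y_k$ given $X$ is then that of $Y_1$ translated by $v_k$. Hence every $\alpha_k$ is a translate of $\alpha_1$, a contradiction. ∎
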